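# THE FARTHEST-CANDIDATE PARALLEL ALGORITHM FOR GROUPS OF ISOMETRIES IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel algorithm of Puangpee and Suantai when its operators are built from averages of a group $G$ acting by linear isometries. We prove that the algorithm is asymptotically regular for all such data in all Banach spaces if and only if $G$ has no ICC quotient. For finitely generated $G$, this means that $G$ is virtually nilpotent. For groups without ICC quotients the algorithm converges strongly in every reflexive space, with or without its anchor. We then consider the unanchored midpoint version for isometries generating a nilpotent group. In class two, the worst residual after $n$ steps has exact order $n^{-1/3}$ in Hilbert spaces (for three or more isometries), and the same order up to a factor $\log n$ over all Banach spaces. Each nilpotency class has a polynomial rate, but no exponent serves all classes.

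**Key Words and Phrases**: Parallel algorithm, asymptotic regularity, common fixed point, nilpotent group, Choquet–Deny theorem.

**2020 Mathematics Subject Classification**: 47H09, 47H10, 47J26, 20F18, 60B15.

## 1. Introduction

Let $S_1,\dots,S_M$ be nonexpansive mappings on a real Banach space $X$ with a common fixed point, and put
$$r(x):=\max_i\|x-S_ix\|.$$
For $M=1$, Ishikawa [12] proved that the Krasnoselskii–Mann iterates satisfy $r(x_n)\to0$ without any assumption on the norm. Cominetti et al. [7] obtained the rate $O(n^{-1/2})$ with an explicit constant.

In 2021, Puangpee and Suantai [19] considered the set
$$\Omega:=\Big(\bigcap_{i=1}^MF(S_i)\Big)\cap\Big(\bigcap_{k=1}^N(A_k+B_k)^{-1}0\Big),$$
where $A_k,B_k$ are accretive. With $J^B_\lambda=(I+\lambda B)^{-1}$, their algorithm is
$$\begin{cases}
y_{k,n}=J^{B_k}_{\lambda_n}(\sigma_nu_n+(1-\sigma_n)x_n-\lambda_nA_kx_n),& k_n\in\arg\max_k\|y_{k,n}-x_n\|,\\
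z_{i,n}=(1-\gamma_{i,n})S_ix_n+\gamma_{i,n}y_{k_n,n},& i_n\in\arg\max_i\|z_{i,n}-x_n\|,\\
x_{n+1}=\beta_nx_n+(1-\beta_n)z_{i_n,n}.
\end{cases}\tag{1.1}$$
The choice $\sigma_n=0$, $A_k=B_k=0$, $\beta_n=\gamma_{i,n}=1-2^{-1/2}$ gives
$$x_{n+1}=\tfrac12(x_n+S_{i_n}x_n),\qquad\|x_n-S_{i_n}x_n\|=r(x_n).\tag{1.2}$$

Two features of [19] suggest our question. First, the proof of asymptotic regularity in [19, Lemma 3.2] rests on Suzuki's lemma [20], which needs no geometry. However, that proof estimates $z_{i_n,n+1}-z_{i_n,n}$, whereas the lemma requires $z_{i_{n+1},n+1}-z_{i_n,n}$. The change of index matters. In $\ell_\infty^2$, the mappings $(s,t)\mapsto(s,\pm s)$ preserve the line $s=1$, on which $r\ge1$. Second, [19, Corollary 4.5] asserts strong convergence without an anchor. This fails for nonlinear mappings, even when $M=1$ [11].

Both conclusions hold for one linear isometry of any reflexive space. We therefore ask: *for which groups of isometries does the farthest-candidate rule behave as it does for one mapping, whatever the norm?* By the Mazur–Ulam theorem, any group of nonexpansive bijections of $X$ with a common fixed point consists of linear isometries, after a translation.

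The closest results on iterations that we know concern commuting mappings on compact sets [13, 20], one linear mapping on a Hilbert space [2], remotest projections onto subspaces of a Hilbert space [5], and remotest control of boundedly regular cutters [6]. For powers of a single average, the question is the Choquet–Deny problem (see [15]). That problem was settled by Jaworski [14] and Frisch et al. [10]. Their theorem does not cover adaptive switching, and arbitrary switching already fails for a virtually cyclic group (Remark 4.3).

In this paper we show that the farthest-candidate rule works for exactly the Choquet–Deny groups (Theorem 3.6), and we deduce strong convergence (Theorem 3.7). We also find that its rate depends on the nilpotency class, even in Hilbert spaces (Theorems 5.2 and 6.2).

## 2. Preliminaries

Let a group $G$ with identity $e$ act on $X$ by linear isometries. We give the set $\mathcal P(G)\subset\ell_1(G)$ of probability measures the norm topology. We identify $g$ with its point mass and write $\mu\nu$ for convolution. For $\mu\in\ell_1(G)$ put $\mu x=\sum_g\mu(g)gx$, so that $\|\mu x\|\le\|\mu\|_1\|x\|$. For $\mu\in\mathcal P(G)$ we call $x\mapsto\mu x$ an *average*. It is nonexpansive, and $I-\mu$ is $m$-accretive.

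A group is *ICC* if it is nontrivial and every element other than $e$ has infinitely many conjugates. Thus $G$ has no ICC quotient exactly when the following holds:

**(FC)** For each proper normal subgroup $N$, some $z\notin N$ has only finitely many conjugates modulo $N$.

**Lemma 2.1.** ([17]; see [10, §1]) *Property (FC) passes to subgroups. A finitely generated group has (FC) if and only if it is virtually nilpotent.*

In particular, groups with (FC) are amenable, and their finitely generated subgroups have polynomial growth [3]. The next consequence is standard.

**Lemma 2.2.** *Let $H$ have (FC), and let the submonoid $\Sigma$ generate $H$ as a group. For every finite $E\subset H$ there is $w\in\Sigma$ with $Ew\subset\Sigma$.*

*Proof.* Let $u,v\in\Sigma$. By polynomial growth, two distinct positive words in $u,v$ of equal length have the same value. Cancelling their common prefix gives $u\Sigma\cap v\Sigma\ne\emptyset$. Hence $\Sigma^{-1}\Sigma\subset\Sigma\Sigma^{-1}$, and $H=\Sigma\Sigma^{-1}$. This settles the case $|E|=1$, and the rest follows by induction. □

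**Lemma 2.3.** (Mean ergodic theorem, [8]) *Let $G$ be amenable, and let $Z$ be the closed subspace of vectors with relatively weakly compact orbits. For a subgroup $H$ and $v\in Z$, the set $\overline{\rm co}(Hv)$ contains exactly one $H$-fixed point $P_Hv$. The mapping $P_H$ is a linear projection on $Z$ of norm at most one.*

By uniqueness, $P_H\kappa=P_H$ for $\kappa\in\mathcal P(H)$, and $P_{H'}P_H=P_{H'}$ for $H\subset H'$. Also, $P_H$ commutes with $G$ when $H$ is normal.

**Lemma 2.4.** ([18]) *A group is not a union of finitely many cosets of subgroups of infinite index.*

Finally, let $\Gamma$ be the free nilpotent group of class $c$ on $s_1,\dots,s_M$, with word length $|\cdot|$ and lower central series $\Gamma_j$. We use the Magnus embedding $s_i\mapsto1+X_i$ into noncommutative polynomials modulo degrees greater than $c$ [16, Chapter 5]. Write $g=1+g_1+\dots+g_c$ in homogeneous parts, and use the $\ell_1$-norm of the coefficients. Then $\|g_i\|\le|g|^i$, and $g\in\Gamma_j$ exactly when $g_1=\dots=g_{j-1}=0$.

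**Lemma 2.5.** (cf. [3]) *Let $g\in\Gamma_j$ and $\|g_j\|\le K\rho^j$, where $\rho$ is a positive integer. There is $u\in\Gamma_j$ with $u^{-1}g\in\Gamma_{j+1}$ and $|u|\le C(K,M,c)\rho$.*

*Proof.* The element $g_j$ lies in the lattice spanned by the brackets $[X_{i_1},\dots,X_{i_j}]$. It is therefore an integer combination of them with coefficients $O(\rho^j)$. Expansion in powers of $\rho$ writes each coefficient as a sum of $j$ products $t_1\cdots t_j$ of integers of size $O(\rho)$. The commutator $[s_{i_1}^{t_1},\dots,s_{i_j}^{t_j}]$ has length $O(\rho)$, and its part of degree $j$ is $t_1\cdots t_j[X_{i_1},\dots,X_{i_j}]$. Let $u$ be the product of these commutators. □

## 3. Main results

We consider (1.1) for $n\ge0$, with ties broken arbitrarily, under the following conditions:

- **(C1)** $S_i=\mu_i$, $A_k=I-\xi_k$ and $B_k=I-\zeta_k$, where $\mu_i,\xi_k,\zeta_k\in\mathcal P(G)$;
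- **(C2)** $\beta_n,\gamma_{i,n},\lambda_n\in[a,b]\subset(0,1)$;
- **(C3)** $0\le\sigma_n\le1-\lambda_n$, $\sigma_n\to0$, and $u_n\to u'$.

The first lemma adapts the classical maximum principle proof of the Choquet–Deny theorem.

**Lemma 3.1.** *Let $G$ have (FC).*

*(i) Let $\nu_1,\nu_2,\dots\in\mathcal P(G)$ satisfy $\inf_k\nu_k(e)>0$. Suppose that for each $s$ in the union of their supports there is $\eta>0$ such that $\{k:\nu_k(s)\ge\eta\}$ is infinite and has bounded gaps. Then $\|(g-e)\nu_1\cdots\nu_m\|_1\to0$ for every $g$ in the group $H$ generated by the supports.*

*(ii) If $\nu\in\mathcal P(G)$, $\{v_n\}$ is bounded and $\nu v_n-v_n\to0$, then $gv_n-v_n\to0$ for every $g\in\operatorname{supp}\nu$.*

*Proof.* (i) We first show that uniformly bounded functions $f_k:H\to\mathbb R$ with
$$f_{k-1}(g)=\sum_s\nu_k(s)f_k(gs)\qquad(k\ge1)\tag{3.1}$$
are constant. Let $N$ be the normal subgroup of all $z$ such that $f_k(gzg')=f_k(gg')$ for all $k,g,g'$. Suppose that $N\neq H$. Choose $z\notin N$ whose conjugates are represented modulo $N$ by $z_1,\dots,z_l$.

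Fix a conjugate $t$ of $z$. The functions $d_k(g)=f_k(tg)-f_k(g)$ satisfy (3.1). Suppose that they do not all vanish. After a change of sign, $\Delta:=\sup_{k,g}d_k(g)>0$. Take an integer $J>4\sup_{k,g}|f_k(g)|/\Delta$. By Lemma 2.2 there is $w$ such that all the elements $z_i^jw$, with $i\le l$ and $0\le j<J$, are products of elements of the supports. We can pick the factors in consecutive blocks of indices and use $e$ elsewhere. This gives $L$ and $\eta>0$ such that
$$(\nu_{k+1}\cdots\nu_{k+L})(z_i^jw)\ge\eta\quad\text{for all }k,i,j.$$
Choose $k,g$ with $d_k(g)>\Delta-\eta\Delta/2$. Then (3.1) forces $d_{k+L}(gz_i^jw)\ge\Delta/2$. Take $i$ with $g^{-1}tg\in z_iN$ and sum over $j$. We get
$$f_{k+L}(t^Jgw)-f_{k+L}(gw)\ge J\Delta/2,$$
contrary to the choice of $J$. So $f_k(tg)=f_k(g)$ for every conjugate $t$ of $z$. This means that $z\in N$, a contradiction. Hence $N=H$.

Now fix $g\in H$. Let $\varphi_m:H\to[-1,1]$ be the sign of $(g-e)\nu_1\cdots\nu_m$, and put $f_k^m(h)=\langle\varphi_m,h\nu_{k+1}\cdots\nu_m\rangle$. Since $H$ is countable, these functions converge pointwise along a subsequence of $m$ to a solution of (3.1). The nonincreasing sequence $\|(g-e)\nu_1\cdots\nu_m\|_1$ therefore has limit $f_0(g)-f_0(e)=0$.

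(ii) Put $\nu'=(e+\nu)/2$. For each $m$ we have $\nu'^mv_n-v_n\to0$, so
$$\limsup_n\|gv_n-v_n\|\le\|(g-e)\nu'^m\|_1\sup_n\|v_n\|.$$
Let $m\to\infty$ and use (i). □

In the next two lemmas, $G$ has (FC), and $\mathcal K\subset\mathcal P(G)$ is a compact set of measures with $\nu(e)>0$.

**Lemma 3.2.** *Let $\{y_k\}_{k\in\mathbb Z}$ be bounded and satisfy $y_{k+1}=\omega_ky_k$, where $\omega_k\in\mathcal K$. Then $\liminf_{k\to-\infty}\|y_{k+1}-y_k\|=0$.*

*Proof.* The limit points of the translates $(\omega_{k+j})_j$, as $k\to-\infty$, form a nonempty compact shift-invariant subset of $\mathcal K^{\mathbb Z}$. By Birkhoff's theorem it contains a uniformly recurrent point $\omega'$. Lemma 3.1(i) applies to $\nu_j=\omega'_{-j}$, and the supports of these measures cover that of $\omega'_0$. Given $\varepsilon>0$, there is therefore $m$ with
$$\|(\omega'_0-e)\omega'_{-1}\cdots\omega'_{-m}\|_1<\varepsilon.$$
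By continuity, $\|(\omega_k-e)\omega_{k-1}\cdots\omega_{k-m}\|_1<\varepsilon$ for arbitrarily negative $k$. This measure maps $y_{k-m}$ to $y_{k+1}-y_k$. □

**Lemma 3.3.** *Let $\{x_n\}$ be bounded and $x_{n+1}-\nu_nx_n\to0$, where $\nu_n\in\mathcal K$. Suppose that, along every subsequence,*
$$x_{n+1}-x_n\to0\quad\Longrightarrow\quad gx_n-x_n\to0\ \text{ for all }g\in G.\tag{3.2}$$
*Then $gx_n-x_n\to0$ for all $g\in G$.*

*Proof.* Every subsequence has a further subsequence $\{n_j\}$ such that $\nu_{n_j+k}\to\omega_k$ for each $k\in\mathbb Z$. It suffices to prove the conclusion along $\{n_j\}$. The group acts isometrically on $\ell_\infty(X)/c_0(X)$, whose norm is the upper limit of the norms. Let $y_k$ be the class of $(x_{n_j+k})_j$. Then $y_{k+1}=\omega_ky_k$.

By (3.2), for each $g$ and $\varepsilon>0$ there is $\delta>0$ such that, for large $n$, the inequality $\|x_{n+1}-x_n\|<\delta$ implies $\|gx_n-x_n\|\le\varepsilon$. The same implication then holds for every $y_k$. Lemma 3.2 gives $k_m\to-\infty$ with
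$$gy_{k_m}-y_{k_m}\to0\quad\text{for all }g\in G.\tag{3.3}$$

Let $N$ be the normal subgroup that fixes all the vectors $gy_k$. If $N\ne G$, choose $z\notin N$ with conjugates $z_1,\dots,z_l$ modulo $N$, and put
$$\rho_k:=\sup_g\|zgy_k-gy_k\|=\max_i\|z_iy_k-y_k\|.$$
The first expression shows that $\rho_{k+1}\le\rho_k$. The second, with (3.3), shows that $\rho_{k_m}\to0$. Thus every $\rho_k$ is zero and $z\in N$, a contradiction. So $G$ fixes $y_0$. □

**Lemma 3.4.** *Let $G$ have (FC), let $Gv$ be relatively weakly compact, and put $D=\overline{\rm co}(Gv)$. If $y_n\in D$ and $gy_n-y_n\to0$ for all $g\in G$, then $y_n\to P_Gv$.*

*Proof.* Call a normal subgroup $N$ *good* if $y_n-P_Ny_n\to0$. The trivial subgroup is good.

Let $N$ be the union of a chain of good subgroups, and let $\varepsilon>0$. There is a finitely supported $\kappa\in\mathcal P(N)$ with $\|\kappa v-P_Nv\|\le\varepsilon$. Its support lies in a member $H$ of the chain. Applying $P_H$ gives $\|P_Hv-P_Nv\|\le\varepsilon$. Both projections commute with $G$, so this bound holds throughout $D$. Hence $N$ is good. By Zorn's lemma there is a maximal good subgroup, which we now call $N$.

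Suppose that $N\ne G$. Take $z$ from (FC), and let $N'$ be generated by $N$ and the conjugates of $z$. Conjugation by $G$ induces only finitely many automorphisms of $N'/N$, say those given by $g_1,\dots,g_l$. Put $w=P_Nv-P_{N'}v$, so that $P_{N'}g_iw=0$. Given $\varepsilon>0$, choose successively $\kappa_i\in\mathcal P(N')$ with $\|\kappa_i\cdots\kappa_1g_iw\|\le\varepsilon$. Put $\kappa=\kappa_l\cdots\kappa_1$.

Since $N$ fixes $w$, the number $\|\kappa gw\|=\|g^{-1}\kappa gw\|$ depends only on the automorphism induced by $g$. It is thus at most $\varepsilon$ for all $g$. Consequently
$$\|\kappa P_Ny-P_{N'}y\|\le\varepsilon\quad\text{for all }y\in D.$$
As $\kappa P_Ny_n-y_n\to0$, the subgroup $N'$ is good, a contradiction. So $N=G$, and it remains to note that $P_Gy_n=P_Gv$. □

For the converse we use the switching elements and records of Frisch et al. [10], and the prefix decoding of Erschler and Kaimanovich [9]. Here the estimate must be uniform over all products of two measures.

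**Lemma 3.5.** *Let $Q$ be ICC and $\varepsilon>0$. There are $\mu_1,\mu_2\in\mathcal P(Q)$ such that $\|\mu_1x-\mu_2x\|_1\ge2-4\varepsilon$ for every $x$ in the closed convex hull of the products $\mu_{i_1}\cdots\mu_{i_m}$, $m\ge0$.*

*Proof.* Fix $k_0\ge2$ with $\sum_{k\ge k_0}((k+1)^{-2}+\exp(-k))\le\varepsilon$. For $k\ge k_0$ we choose two letters $g_{1,k},g_{2,k}\in Q$ of *level* $k$. Let $E_k$ be the set of products of at most $k^2$ letters of lower level, including $e$. We require that
$$(u,i,v)\mapsto ug_{i,k}v\ \text{ is injective on }E_k\times\{1,2\}\times E_k,\text{ with image disjoint from }E_k.\tag{3.4}$$
Choose the letters one at a time. Each must avoid finitely many points and finitely many sets $\{g:g^{-1}sg=t\}$ with $s\ne e$. Such a set is empty or is a coset of a centralizer of infinite index. Lemma 2.4 makes the choice possible.

Call a nonempty word *regular* if, in each nonempty prefix, the highest level $k$ occurs once and the length of the prefix is at most $k^2$. By (3.4), no regular word has value $e$. Again by (3.4), two regular words with the same value have the same highest letter, and the prefixes before that letter have the same value. By induction they have the same first letter. Let $W$ be the set of values of regular words that begin with some $g_{1,k}$.

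Put $\mu_i=\sum_{k\ge k_0}\frac{k_0}{k(k+1)}g_{i,k}$. In any product of these measures the levels are independent, and each is at least $k$ with probability $k_0/k$. A word can be irregular only if, for some $k$, one of two events occurs:

- The first two letters of level at least $k$ both have level $k$. This has probability at most $(k+1)^{-2}$.
- The first $k^2$ letters have level at most $k$. This has probability at most $(1-\frac{k_0}{k+1})^{k^2}\le\exp(-k)$.

Hence $(\mu_1x)(W)\ge1-\varepsilon$ and $(\mu_2x)(W)\le\varepsilon$ for every product $x$. Both inequalities pass to the closed convex hull. □

We can now answer the question of the Introduction.

**Theorem 3.6.** *For a group $G$, the following are equivalent.*

*(a) $G$ has no ICC quotient.*

*(b) For every action of $G$ by linear isometries on a Banach space, every sequence generated by (1.1) under (C1)–(C3) satisfies*
$$x_{n+1}-x_n\to0,\qquad r(x_n)\to0,\qquad(A_k+B_k)x_n\to0\ \text{ for all }k.$$

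*(c) For every such action and any two averages $S_1,S_2$, every sequence generated by (1.2) satisfies $\inf_nr(x_n)=0$.*

*Proof.* (a)⇒(b). Replace $G$ by the subgroup generated by the supports of the measures in (C1). The resolvent $J_\lambda^{B_k}$ is the average given by
$$\pi_{k,\lambda}=\frac1{1+\lambda}\sum_{j\ge0}\Big(\frac\lambda{1+\lambda}\Big)^j\zeta_k^j.$$
In (1.1) it is applied to $\sigma_nu_n+(1-\sigma_n-\lambda_n)x_n+\lambda_n\xi_kx_n$. Hence
$$x_{n+1}=\eta_n\nu_n'u_n+(1-\eta_n)\nu_n''x_n,\qquad\eta_n=(1-\beta_n)\gamma_{i_n,n}\sigma_n,\tag{3.5}$$
for some $\nu'_n,\nu''_n\in\mathcal P(G)$. In particular, $\{x_n\}$ is bounded.

Put $\kappa_{k,\lambda}=\pi_{k,\lambda}((1-\lambda)e+\lambda\xi_k)$. Its support contains those of $\xi_k$ and $\zeta_k$, and $y_{k,n}-\kappa_{k,\lambda_n}x_n\to0$. Thus $x_{n+1}-\nu_nx_n\to0$, where
$$\nu_n=\beta_ne+(1-\beta_n)\big((1-\gamma_{i_n,n})\mu_{i_n}+\gamma_{i_n,n}\kappa_{k_n,\lambda_n}\big).$$
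By (C2), these measures lie in a compact set on which $\nu(e)\ge a$.

We verify (3.2). Consider a subsequence along which $x_{n+1}-x_n\to0$. We may assume that $i_n,k_n$ are constant on it, that the parameters converge, and hence that $\lambda_n\to\lambda$ and $\nu_n\to\nu$. Then $\nu x_n-x_n\to0$. Since $\operatorname{supp}\nu\supset\operatorname{supp}\kappa_{k_n,\lambda}$, Lemma 3.1(ii) gives $y_{k_n,n}-x_n\to0$.

The choice of $k_n$ now gives $\kappa_{k,\lambda}x_n-x_n\to0$ for all $k$. Also $z_{i_n,n}-x_n\to0$, so the choice of $i_n$ gives $z_{i,n}-x_n\to0$, and then $\mu_ix_n-x_n\to0$, for all $i$. The supports of these measures generate $G$. A second use of Lemma 3.1(ii) proves (3.2).

By Lemma 3.3, $gx_n-x_n\to0$ for all $g\in G$. Dominated convergence gives $\nu x_n-x_n\to0$ for all $\nu\in\mathcal P(G)$, uniformly on compact sets of measures. This proves (b).

(b)⇒(c) holds because (1.2) is a special case of (1.1).

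(c)⇒(a). If $Q$ is an ICC quotient, let $G$ act on $\ell_1(Q)$ by left translation. Lift the measures of Lemma 3.5 to $G$ and start at $x_0=e$. Then $r(x_n)\ge1-2\varepsilon$ for all $n$. □

The last argument applies to any order of the two mappings and any anchors in the convex set of Lemma 3.5. So no other selection rule enlarges the class of groups.

**Theorem 3.7.** *Let $G$ have no ICC quotient, and let $\{x_n\}$ be generated by (1.1) under (C1)–(C3). Suppose either that $\sum\sigma_n=\infty$ and $v=u'$, or that $\sigma_n\equiv0$ and $v=x_0$. If $Gv$ is relatively weakly compact, then $\{x_n\}$ converges strongly to a point of $\Omega$. If $X$ is reflexive, the limit is $Q_\Omega v$, where $Q_\Omega$ is a linear sunny nonexpansive retraction onto $\Omega$ that depends only on the data in (C1).*

*Proof.* Again replace $G$ by the subgroup generated by the supports. Apply Lemma 3.1(ii) to constant sequences and to the measures $\mu_i$ and $(\xi_k+\zeta_k)/2$. It shows that $\Omega$ is the fixed point set of $G$.

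Let $d_n$ be the distance from $x_n$ to $\overline{\rm co}(Gv)$. In the unanchored case $d_n=0$. In the anchored case, (3.5) gives
$$d_{n+1}\le(1-\eta_n)d_n+\eta_n\|u_n-u'\|,\qquad\sum\eta_n=\infty,$$
so $d_n\to0$. We proved above that $gx_n-x_n\to0$ for all $g$. Lemma 3.4 therefore gives $x_n\to P_Gv$. If $X$ is reflexive, take $Q_\Omega=P_G$. □

## 4. Deduced results

Lemma 2.1 and Theorem 3.6 give the following characterization.

**Corollary 4.1.** *A finitely generated group is virtually nilpotent if and only if (1.2) satisfies $r(x_n)\to0$ for every finite family of averages of every linear isometric action of the group.*

Theorem 3.7 gives a setting in which the conclusion of [19, Corollary 4.5] holds without convexity or smoothness of the norm.

**Corollary 4.2.** *Let $S_1,\dots,S_M$ be averages of a virtually nilpotent group of linear isometries of a reflexive Banach space. Then (1.1), with $\sigma_n=0$, $A_k=B_k=0$ and (C2), converges strongly to a common fixed point.*

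**Remark 4.3.** It is not enough to use every index infinitely often. Let $G=\langle s,t:t^2=e,\ tst=s^{-1}\rangle$ act on $\ell_1(G)$. For a finitely supported probability measure $x$ and large $m$, almost all the mass of $2^{-m}(e+s)^mx$ lies on $\{s^j,s^jt:j>0\}$. Left multiplication by $t$ carries this set to a disjoint one. Sufficiently long runs of $s$ between the uses of $t$ therefore give $\limsup r(x_n)=2$.

## 5. Rates for nilpotent groups

In this section $S_1,\dots,S_M$ are surjective linear isometries generating a nilpotent group of class at most $c$. Thus $\Gamma$ acts through $s_i\mapsto S_i$. The letter $C$ denotes constants that depend only on $M$ and $c$. Fix $n\ge1$ and put $W=\log(n+2)$. If $X$ is an $L_q$-space with $1<q\le2$, one may instead put $W=1/(q-1)$. In particular, one may take $W=1$ in a Hilbert space.

The next lemma uses the familiar comparison of entropy increments with total variation (cf. [4]).

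**Lemma 5.1.** *Let $1\le m\le n$, and let $w_{k+1}=\frac12(w_k+S_{j_k}w_k)$ with arbitrary indices $j_k$. For some $k<m$,*
$$\|w_k-S_{j_k}w_k\|\le C\sqrt{W/m}\,\|w_0\|.$$

*Proof.* Write $w_k=\pi_kw_0$, where $\pi_0=e$ and $\pi_{k+1}=\frac12(\pi_k+s_{j_k}\pi_k)$. Translation preserves the Shannon entropy $\mathrm H$. Hence $\mathrm H(\pi_{k+1})-\mathrm H(\pi_k)$ is the mean of the relative entropies of $\pi_k$ and $s_{j_k}\pi_k$ with respect to $\pi_{k+1}$. By Pinsker's inequality it is at least $\frac18\|\pi_k-s_{j_k}\pi_k\|_1^2$. Polynomial growth gives $\mathrm H(\pi_m)\le C\log(n+2)$. Summation over $k$ proves the general case.

In $L_q$, the sharp two-uniform convexity inequality [1] gives
$$\tfrac{q-1}4\|w_k-S_{j_k}w_k\|^2\le\|w_k\|^2-\|w_{k+1}\|^2,$$
and we sum this instead. □

The lemma controls some iterate. Since $r(x_k)$ is not monotone, the last iterate requires a further argument.

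**Theorem 5.2.** *In the setting of this section, every sequence generated by (1.2) satisfies*

*(i) $r(x_n)\le C\sqrt W\,n^{-1/(2c)}\|x_0\|$;*

*(ii) $r(x_n)\le CW\,n^{-1/3}\|x_0\|$ if $c=2$.*

*Proof.* We may assume that $\|x_0\|=1$ and, since then $r(x_n)\le2$, that $n$ is large.

(i) Put $R=\lfloor(n/c)^{1/(2c)}\rfloor$ and $\ell_k(g)=\|gx_k-x_k\|$. The function $\ell_k$ is subadditive, and
$$\ell_k(g)\le|g|\,r(x_k),\qquad\ell_{k+m}(g)\le\max_{|h|\le m}\ell_k(h^{-1}gh).\tag{5.1}$$
Suppose that $t\in[R^{2j},n]$ and
$$g\in\Gamma_j,\qquad\|g_i\|\le CR^{i(i-1)}\ \text{ for all }i.\tag{5.2}$$
By Lemma 5.1 there is $k\in[t-R^{2j},t)$ with $r(x_k)\le C\sqrt WR^{-j}$. By (5.1), $\ell_t(g)\le\ell_k(g')$ for some $g'=h^{-1}gh$ with $|h|\le R^{2j}$. Since $g'-1=h^{-1}(g-1)h$,
$$\|g'_i\|\le C\sum_{l=j}^iR^{l(l-1)+2j(i-l)}\le CR^{i(i-1)}.$$
Lemma 2.5 gives $u\in\Gamma_j$ with $|u|\le CR^{j-1}$ and $g'':=u^{-1}g'\in\Gamma_{j+1}$. The parts $(u^{-1})_i$ vanish for $0<i<j$ and have norm at most $CR^{i(j-1)}$ for $i\ge j$. As $i(i-1)$ is superadditive, $g''$ satisfies (5.2) with $j+1$ in place of $j$ and a larger constant. Moreover,
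$$\ell_t(g)\le\ell_k(u)+\ell_k(g'')\le C\sqrt W/R+\ell_k(g'').$$
Start with a generator $g$, $j=1$ and $t=n$, and take $c$ such steps. This is possible because $\sum_{j\le c}R^{2j}\le n$. Since $\Gamma_{c+1}$ is trivial, we obtain $r(x_n)\le C\sqrt W/R$.

(ii) Let $z$ range over the central elements $[s_i,s_j]$, $i<j$. By Lemma 2.5, $|z^t|\le C\sqrt{|t|}$. Choose $L$ with $8^L\le n/4<8^{L+1}$, and put
$$U_l=\prod_z\Big(8^{-l}\sum_{0\le t<8^l}z^t\Big)\quad(0\le l\le L),\qquad U_{L+1}=0.$$
These contractions commute with $\Gamma$, and $U_0=I$.

By Lemma 5.1 there is $k_*<n/2$ with $r(x_{k_*})\le C\delta$, where $\delta=\sqrt{W/n}$. For $k\ge k_*$ and $l\le L+1$ we have
$$\|x_k-U_lx_k\|\le C\delta\,8^{l/2},\qquad\|(z-e)U_lx_k\|\le C\delta\,8^{-l/2}.\tag{5.3}$$
Indeed, for $k=k_*$ and $l\le L$, these follow from the bound on $|z^t|$ and the identity $(z-e)\sum_{t<8^l}z^t=z^{8^l}-e$. They persist because $z$ is central. For $l=L+1$ they follow from $8^{L+1}>n/4$.

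Put $v_l(k)=r(U_lx_k)$. Then $v_l(k)\le r(x_k)$. Each $s_j^{-1}s_is_j$ equals $s_i$ or some $s_iz^{\pm1}$, so (5.3) gives
$$v_l(k+1)\le v_l(k)+C\delta\,8^{-l/2}.\tag{5.4}$$

Set $k_0=n$. Given $k_l$ with $l\le L$, apply Lemma 5.1 to the sequence $x_k-U_{l+1}x_k$ on $[k_l-4^l,k_l)$. All these times exceed $k_*$, since $\sum_{l\le L}4^l\le n/3$. By (5.3) we obtain a time $k=k_{l+1}$ in that interval at which
$$r(x_k)=\|x_k-S_{i_k}x_k\|\le v_{l+1}(k)+C\sqrt W\,\delta\,2^{l/2}.$$
Together with (5.4), this gives
$$v_l(k_l)\le r(x_{k_{l+1}})+C\delta\,4^l8^{-l/2}\le v_{l+1}(k_{l+1})+C\sqrt W\,\delta\,2^{l/2}.$$
We sum over $l$ and use $v_{L+1}=0$ and $2^{L/2}\le n^{1/6}$. The result is $r(x_n)=v_0(k_0)\le CWn^{-1/3}$. □

## 6. Examples

We use unitary operators on complex Hilbert spaces, regarded as real spaces. Let $\Phi_{M,c}(n)$ be the supremum of $r(x_n)$ over all sequences (1.2) with $\|x_0\|\le1$, where the $M$ operators are surjective linear isometries of a Hilbert space and generate a nilpotent group of class at most $c$. The operators may depend on $n$.

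**Lemma 6.1.** *Let $n\ge2$ and $K>0$. For $M$ such operators on $H$, let $f_0$ be a unit vector with $r(f_0)\le Kn^{-1/2}$. If every sequence (1.2) starting at $f_0$ has a term with residual at least $\varepsilon$, then $\Phi_{M+1,c}(n)\ge\varepsilon/\sqrt{1+K^2}$.*

*Proof.* On $H\oplus\mathbb C$ use the operators $S_i\oplus1$ and $S_{M+1}=I\oplus e^{i\psi}$, where $\sin(\psi/2)=n^{-1/2}$. Start at $(f_0,K)$. After $k$ uses of $S_{M+1}$, its displacement is $2Kn^{-1/2}(1-1/n)^{k/2}$. This exceeds $r(f_0)$ for $k<n$, so the first $n$ steps use $S_{M+1}$.

The other steps move the first component according to (1.2). The displacement of $S_{M+1}$ tends to zero as it is used, so the first component cannot stall at a point with positive residual. Hence $r(x_m)\ge\varepsilon$ for some $m\ge n$. Restart the sequence at $x_{m-n}$ and normalize. □

Two facts are used below. In a Hilbert space, (1.2) gives
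$$\|f_{k+1}\|^2=\|f_k\|^2-\tfrac14r(f_k)^2.\tag{6.1}$$
Also, $f_k$ is the expectation of $gf_0$, where the *random subword* $g$ keeps each letter of $S_{i_{k-1}}\cdots S_{i_0}$ independently with probability $1/2$.

**Theorem 6.2.** *(i) For each $M\ge3$, $\Phi_{M,2}(n)$ has exact order $n^{-1/3}$.*

*(ii) For every $\varepsilon>0$ there are $M$ and $c$ such that $\Phi_{M,c}(n)\ge n^{-\varepsilon}$ for all large $n$.*

*Proof.* (i) The upper bound is Theorem 5.2(ii). For the lower bound it suffices to take $M=3$. Put $L=\lceil\sqrt n\rceil$. On $\ell_2(\mathbb Z)$ define
$$S_1f(t)=f(t-1),\qquad S_2f(t)=e^{it/L^2}f(t-1).$$
Their commutator is a scalar. Let $f_0$ be the normalization of $\max\{0,L-|t-L|\}$, so that $\|f_0-S_1f_0\|\le2/L$.

A positive word $g$ of length $j$ is a shift by $j$ followed by multiplication by an affine phase of slope at most $j/L^2$. Hence $gf_0$ is supported in $[j,j+2L]$, and $r(gf_0)\le5/L+2j/L^2$. By convexity,
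$$r(f_k)\le5/L+2k/L^2.$$
Put $m=\lfloor L^{4/3}/2\rfloor$. For large $L$, (6.1) gives $\|f_m\|\ge1/2$. The random subword has length at least $m/4$ with probability $1-o(1)$. So the restriction of $S_1f_m$ to $[m/4,m+2L+1]$ has norm at least $1/4$. On this interval $|1-e^{it/L^2}|\ge m/(8L^2)$. Therefore
$$2r(f_m)\ge\|S_1f_m-S_2f_m\|\ge m/(32L^2),$$
which has order $n^{-1/3}$. Apply Lemma 6.1 with $K=5$.

(ii) We construct $d\ge2$ stages, each of which enlarges the displacement of the next until the next takes over. Put $R=n^{1/(2d+6)}$ and
$$h_1=R^{-d-4},\qquad h_{j+1}=\Lambda_jRh_j\quad(j<d).$$
The constants $\Lambda_j\ge1$ will be chosen successively, independently of $R$. For $y\in\mathbb R^d$, with the convention $y_0=1$, let $F_j$ add $h_jy_{j-1}^d$ to the coordinate $y_j$. Put $p_j(y)=R^2h_jy_{j-1}^dy_j$. *Stage $j$* consists of the two unitary operators
$$T_jf=f\circ F_j^{-1},\qquad T'_j=e^{ip_j}T_j\qquad\text{on }L_2(\mathbb R^d).$$

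*Nilpotency.* Record the phase as a coordinate $y_{d+1}$, and give $y_j$ the weight $(d+2)^j$. Each operator is induced by a polynomial map that changes every coordinate by terms of lower weight. These maps act faithfully and unitriangularly on the polynomials of weight at most $(d+2)^{d+1}$. So the operators generate a nilpotent group whose class is bounded in terms of $d$.

Let $f_0$ be a smooth unit vector supported in $[1/R,2/R]^d$, with $\|\nabla f_0\|\le CR$. From now on $C$ depends only on $d$, and $R$ is large. Run (1.2), and let $f$ be the current iterate. Let $\ell_j$ be the larger of its two displacements under stage $j$. Let $t_j$ be $h_j$ times the number of uses of stage $j$ so far, and put $\theta_j=t_j+1/R$ and $\theta_0=1$. We stop as soon as some $t_j\ge1$.

*Upper estimates.* Until we stop,
$$\ell_j\le CR^2h_j,\qquad\text{and}\qquad\ell_j\le CRh_j\theta_{j-1}^d\ \text{ if }t_j=\dots=t_d=0.\tag{6.2}$$
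By convexity it suffices to check these bounds for $\varphi=gf_0$, where $g$ is a subword. The system is triangular and all $t_j\le2$. So the partial compositions of the $F_j$ and their inverses are uniformly bounded on bounded sets. Their derivatives are bounded there too, since each factor has Jacobian $I+O(h_j)$. It follows that $\varphi$ has uniformly bounded support and that $\|\nabla\varphi\|\le CR^2$. The first bound now follows from
$$\|T_j\varphi-\varphi\|\le h_j\|y_{j-1}^d\partial_j\varphi\|,\qquad\|T_j'\varphi-T_j\varphi\|\le\|p_jT_j\varphi\|.$$
If $t_j=\dots=t_d=0$, then $g$ acts only on $y_1,\dots,y_{j-1}$. Hence $\|\partial_j\varphi\|\le CR$, and on the support of $\varphi$ we have $y_j\le2/R$ and $y_{j-1}\le C\theta_{j-1}$. This gives the second bound.

By (6.1) and (6.2), the total loss of squared norm is at most $C\sum_jR^4h_j=o(1)$. Thus $\|f\|\ge1/2$.

*Order of the stages.* Coordinates never decrease, so they are at least $1/R$ on all supports. Also $0\le p_j=o(1)$ there. Hence
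$$2\ell_j\ge\|(1-e^{ip_j})T_jf\|\ge\tfrac12\|p_jT_jf\|.\tag{6.3}$$
In particular, $\ell_1\ge Rh_1/8$. If $j\ge2$ and stages $j-1,\dots,d$ are unused, (6.2) gives $\ell_j=O(h_1)<\ell_1$. So the stages are first used in the order $1,2,\dots,d$.

*Lower estimates.* We prove the following by induction on $j$. Just before stage $j$ is first used, we have $y_{j-1}\ge\kappa_j$ on the support of $gf_0$ with probability $1-o(1)$, where $\kappa_j>0$ depends only on $d,\Lambda_1,\dots,\Lambda_{j-1}$. For $j=1$ take $\kappa_1=1$.

Assume the statement for $j$. On this event, every retained letter of stage $j$ increases $y_j$ by at least $\kappa_j^dh_j$. If $t_j\ge1/R$, then at least a quarter of these letters are retained with probability $1-o(1)$, by Chebyshev's inequality. If $t_j<1/R$, then $y_j\ge\theta_j/2$ in any case. Thus at each later time $y_j\ge\kappa\theta_j$ with probability $1-o(1)$. Here $\kappa$ denotes positive constants with the same dependence as $\kappa_j$. The exceptional subwords contribute $o(1)$ to $f$, so (6.3) yields
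$$\ell_j\ge\kappa R^2h_j\theta_j,\qquad\text{and, if }j<d,\qquad\ell_{j+1}\ge\kappa Rh_{j+1}\theta_j^d=\kappa\Lambda_jR^2h_j\theta_j^d.\tag{6.4}$$

For $j<d$, choose $\Lambda_j$ with $\kappa\Lambda_j2^{-d}>C$. By (6.2) and (6.4), stage $j$ is never selected once $t_j\ge1/2$. When stage $j+1$ is first selected, the same estimates give
$$\kappa R^2h_j\theta_j\le\ell_j\le\ell_{j+1}\le C\Lambda_jR^2h_j\theta_j^d.$$
So $\theta_j^{d-1}\ge\kappa/(C\Lambda_j)$ at that time. This provides $\kappa_{j+1}$ and completes the induction.

It follows that $t_j<1$ for all $j<d$, so we stop with $t_d\ge1$. At that time (6.4) gives $r(f)\ge\kappa R^2h_d\ge\kappa R^{-3}$. Initially, (6.2) gives $r(f_0)\le CRh_1=Cn^{-1/2}$. By Lemma 6.1, $\Phi_{2d+1,c}(n)$ is at least a positive multiple of $n^{-3/(2d+6)}$, with $c$ depending only on $d$. Choose $d$ with $3/(2d+6)<\varepsilon$. □

## 7. Conclusion

For averages of a group of linear isometries, the farthest-candidate algorithm is asymptotically regular for all data in all Banach spaces exactly when the group has no ICC quotient. For isometries generating a nilpotent group, the worst-case exponent of (1.2) drops from the one-mapping value $1/2$ to $1/3$ in class two. It tends to zero as the class and the number of mappings grow.

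We have not determined the exact exponent for $c\ge3$, nor whether the logarithms in Theorem 5.2 are needed. Lemma 3.5 uses infinitely supported measures, and we leave open the corresponding classification when every $S_i$ must be a group element.
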